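# Time-parametric control: Convergence of the derivatives of the optimal value functions and the order of the discretization error

Claude

*Autonomous unpublished manuscript*

**Abstract:** In time-optimal control by the method of moments, the optimal value functions of the problems with $N$ moment equations are known to converge uniformly. We consider moment functions that form a Riesz sequence of exponentials with exponents in a vertical strip, and constraints given by a Volterra operator of the second kind with continuous kernel. We prove that the derivatives of the value functions converge as well, in $L^1$, for all square summable data.

If the data and the operator have one additional order of smoothness, the convergence has an algebraic rate in $W^{1,p}$ for some $p>1$. If moreover the frequencies grow like $j^\tau$, the error in the minimal time has the exact order $N^{1-2\tau}$, for almost every control bound whose minimal time lies inside the time interval.

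**Keywords:** time-minimal control, moment problems, optimal value function, discretization, absolute continuity, order of convergence

## 1. Introduction

Suppose that a one-dimensional elastic medium is to be brought to rest as fast as possible, under an $L^2$-bound $\beta$ on an affine image of the control. The controls that reach the target at time $T$ are the solutions of a countable system of moment equations (Russell, 1967; Krabs, 1992). Minimizing the constraint function over these solutions gives a value $\omega(T)$, and the minimal time $T^*$ is the first zero of $\omega$. Keeping only $N$ equations gives approximations $\omega_N$ and $T_N^*$.

Gugat (1999, Theorems 8.1 and 8.2) proved that $\omega$ is continuous and that $\omega_N\to\omega$ uniformly. It follows that $T_N^*\to T^*$; for beams, see also Krabs (1996). Gugat (2000) studied the differentiability of $\omega_N$ for fixed $N$ and computed $T_N^*$ by Newton's method. Uniform convergence does not tell us whether the slopes used in this method converge, or how large $T^*-T_N^*$ is. We address both questions.

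We first show that the uniform convergence theorem holds under fewer assumptions, and that the optimal controls converge uniformly too (Theorem 4.1).

Our main result concerns exponential moment functions and Volterra constraints, the class that motivates Gugat's theorem. Without any smoothness of the data, $\omega$ is absolutely continuous and
$$\int|\omega_N'(T)-\omega'(T)|\,dT\longrightarrow0$$
(Theorem 7.1). The frequencies need not have any asymptotic form, and the time interval may begin at the critical time, provided the Riesz inequality holds there.

For regular data in this class we obtain rates (Section 8). If the frequencies grow like $j^\tau$, then $T^*-T_N^*\asymp N^{1-2\tau}$ for almost every $\beta$ with $T^*$ inside the interval. This is $N^{-1}$ for the frequencies of a string and $N^{-3}$ for those of an Euler–Bernoulli beam. In the second case the derivatives converge uniformly. Section 9 shows by examples that the main result fails for general Riesz sequences and that its norm cannot be strengthened to $W^{1,p}$ for general data.

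The related error estimates known to us concern other problems. For a fixed time, Lebeau and Nodet (2010) study spectral truncation of minimum norm controls, Ervedoza and Zuazua (2010) obtain smooth controls through a weight that vanishes at both ends of the interval, and Cîndea, Micu and Tucsnak (2011) approximate controls given by Russell's principle. Gong and Yan (2016) estimate the error in the minimal time for the heat equation.

The closest results on derivatives come from spectral theory. For even sampling measures of Paley–Wiener spaces, Bessonov (2018) proved that an analogous extremal value is absolutely continuous in the length of the interval. Poltoratski and Zhang (2022) proved weak convergence of its derivative under periodic approximation. We know of no earlier result on strong convergence of $\omega_N'$ or on the exact order of $T^*-T_N^*$.

The idea of the proof is as follows. For an auxiliary problem with smooth data, the values at levels $N$ and $2N$ differ by $O(N^{-1})$ in $L^1$. Their second derivatives are $O(N^{1-s})$ in $L^1$ for some $s>0$. Interpolation makes the differences of the first derivatives summable along dyadic levels.

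## 2. Notation and assumptions

Let $0<\underline T<\overline T$, $J=[\underline T,\overline T]$ and $\mathcal H=L^2(0,\overline T)$. Scalars are complex. Real data give real solutions, so the real setting is included.

We write $\chi_T$ for multiplication by the indicator function of $(0,T)$, and identify $L^2(0,T)$ with $\chi_T\mathcal H$. The coordinate projection of $l^2$ onto $\mathbb C^N$ is $\pi_N$, with $\mathbb C^\infty=l^2$. The norms of $\mathcal H$ and $l^2$ are denoted by $\|\cdot\|$, that of $L^p(J)$ by $\|\cdot\|_p$, and the Hilbert–Schmidt norm on $\mathcal H$ by $\|\cdot\|_{HS}$. Unless stated otherwise, the constants $C$ and those in two-sided estimates $\asymp$ do not depend on $N$ or $T$.

Let $z_j,b\in\mathcal H$, $c\in l^2$, $\beta>0$ and an operator $S$ be given. Put $Za=\sum_ja_jz_j$. The following two assumptions hold throughout.

**(A)** There are $M,P>0$ such that $M^{-1}\|a\|\le\|\chi_{\underline T}Za\|\le\|Za\|\le P\|a\|$ for all finite sequences $a$, and hence for all $a\in l^2$.

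**(S)** $S$ is a bounded linear bijection of $\mathcal H$, and $\chi_TS=\chi_TS\chi_T$, $\chi_TS^{-1}=\chi_TS^{-1}\chi_T$ for all $T$.

These are assumption (A1) and the causality assumption of Gugat (1999). We do not need his conditions (A2) and (3). The main result uses two further assumptions.

**(E)** $z_j(t)=e^{\nu_jt}$, where $\sup_j|\operatorname{Re}\nu_j|<\infty$ and $|\nu_1|\le|\nu_2|\le\cdots$.

**(V)** $S=\kappa I-V$, where $\kappa>0$ and $(Vu)(t)=\int_0^tK(t,\sigma)u(\sigma)\,d\sigma$, with $K$ continuous for $0\le\sigma\le t\le\overline T$.

Dividing $S$, $b$ and $\beta$ by $\kappa$, we take $\kappa=1$.

Under (E), let $\lambda_j=1+|\nu_j|$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $D=\operatorname{diag}(\nu_j)$. For $j\ne k$, (A) gives $\sqrt2/M\le\|z_j-z_k\|\le C|\nu_j-\nu_k|$. The exponents are therefore separated points of a strip, and counting them gives a number $\delta>0$ with
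$$\lambda_j\ge\delta j.\tag{1}$$

For the rates we also assume regularity.

**(R)** $\Lambda c\in l^2$, $b\in H^1(0,\overline T)$, and $V$, $V^*$ are bounded from $\mathcal H$ to $H^1(0,\overline T)$.

The last requirement holds, for example, if $K$ is of class $C^1$.

## 3. The problem

For $T\in J$ and $N\in\mathbb N\cup\{\infty\}$, problem $P_N(T)$ is
$$\min_{u\in L^2(0,T)}\ \|\chi_T(Su-b)\|^2-\beta^2\quad\text{s.t.}\quad\langle u,z_j\rangle=c_j\ \ (j\in\mathbb N,\ j\le N).$$
Its value is $\omega_N(T)$, and $\omega=\omega_\infty$. We call $\beta$ *admissible* if $\omega(\underline T)>0$ and $\omega(T)\le0$ for some $T\in J$. For such $\beta$ let
$$T_N^*=\inf\{T\in J:\omega_N(T)\le0\},\qquad T^*=T_\infty^*.$$

## 4. Uniform convergence of the solutions of the discretized problems

In this section only (A) and (S) are used. The argument is the usual best approximation argument for Galerkin methods. Define
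$$Y(T)=(S^{-1})^*\chi_TZ,\qquad B(T)=Y(T)^*Y(T),\qquad g(T)=c-Y(T)^*b.$$

**LEMMA 4.1** *For $N\le\infty$, the equation $\pi_NB(T)\alpha=\pi_Ng(T)$ has a unique solution $\alpha_N(T)\in\mathbb C^N$. The unique solution of $P_N(T)$ is*
$$u_{N,T}=\chi_TS^{-1}(v_{N,T}+b),\qquad\text{where }v_{N,T}=Y(T)\alpha_N(T).$$
*These three vectors are continuous in $T$ and bounded uniformly in $N$ and $T$. For $N\le N'\le\infty$,*
$$\omega_{N'}(T)-\omega_N(T)=\|v_{N',T}-v_{N,T}\|^2\asymp\|\alpha_{N'}(T)-\alpha_N(T)\|^2,\tag{2}$$
$$\omega_{N'}(T)-\omega_N(T)\le C\|(I-\pi_N)\alpha_{N'}(T)\|^2.\tag{3}$$
*The constants in (2) and (3) depend only on $M$, $P$ and $S$.*

**Proof.** By (A) and (S), $Y(T)$ maps $l^2$ into $L^2(0,T)$, and $\|Y(T)a\|\asymp\|a\|$. So $B(T)$ is uniformly bounded and uniformly coercive.

The substitution $v=\chi_T(Su-b)$ is a bijection of $L^2(0,T)$, with inverse $u=\chi_TS^{-1}(v+b)$. It turns $P_N(T)$ into the minimization of $\|v\|^2-\beta^2$ subject to $\pi_NY(T)^*v=\pi_Ng(T)$. The minimizer is the feasible element of $Y(T)\mathbb C^N$, which is $v_{N,T}$.

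The difference $v_{N',T}-v_{N,T}$ is orthogonal to $Y(T)\mathbb C^N$. This gives (2). It also shows that $v_{N,T}$ is at least as close to $v_{N',T}$ as $Y(T)\pi_N\alpha_{N'}(T)$ is, which gives (3).

Since $\chi_T$ is strongly continuous in $T$, so are $Y$, $Y^*$ and $B$. By coercivity,
$$\|\alpha_N(t)-\alpha_N(T)\|\le C\big\|g(t)-g(T)-(B(t)-B(T))\alpha_N(T)\big\|\to0\quad(t\to T).$$
The continuity of $v_{N,T}$ and $u_{N,T}$ follows. □

**THEOREM 4.1 (UNIFORM CONVERGENCE)** *Under (A) and (S), the functions $\omega_N$ and $\omega$ are continuous, and $\eta_N=\max_J(\omega-\omega_N)$ decreases to zero. Moreover,*
$$\|u_{N,T}-u_{\infty,T}\|+\|v_{N,T}-v_{\infty,T}\|\le C\eta_N^{1/2}\qquad(T\in J).\tag{4}$$

**Proof.** Continuity, monotonicity and (4) follow from Lemma 4.1. The set $\alpha_\infty(J)$ is compact in $l^2$, so $I-\pi_N$ tends to zero uniformly on it. Now use (3) with $N'=\infty$. □

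## 5. The derivative of the value function for the discretized problem

In this section $N$ is finite, (V) holds and the $z_j$ are continuous. Differentiability for fixed $N$ goes back to Gugat (2000). We derive the form of the derivative that we need.

Let $\zeta(t)$ be the column $(\overline{z_j(t)})_{j\le N}$, and let $G(T)=\int_0^T\zeta\zeta^*dt$. By (A), $M^{-2}I\le G\le P^2I$. For a pair $d=(m,f)\in l^2\times\mathcal H$ define
$$a_N(T;d)=G(T)^{-1}\Big(\pi_Nm-\int_0^Tf\zeta\,dt\Big),\qquad X_N(T)d=f(T)+\zeta(T)^*a_N(T;d).$$
Thus $U=f+\zeta^*a_N(T;d)$ is the only element of $f+\operatorname{span}\{z_1,\dots,z_N\}$ with $\int_0^TU\zeta\,dt=\pi_Nm$, and $X_N(T)d=U(T)$. We write $X_Nd$ for the function $T\mapsto X_N(T)d$, which is defined almost everywhere. It plays the role of the innovation in least squares filtering (Kailath, 1974).

For the original problem put
$$f_{N,T}=b+Vu_{N,T}+V^*v_{N,T},\qquad e_N(T)=b(T)+(Vu_{N,T})(T),$$
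$$x_N(T)=X_N(T)(c,f_{N,T}).$$
The first two definitions are also used for $N=\infty$.

**LEMMA 5.1** *We have $\alpha_N(T)=a_N(T;(c,f_{N,T}))$ and $x_N(T)=e_N(T)+\zeta(T)^*\alpha_N(T)$. The function $\omega_N$ is absolutely continuous, and*
$$\omega_N'=|e_N|^2-|x_N|^2\quad\text{a.e. on }J.\tag{5}$$

**Proof.** On $(0,T)$ we have
$$v_{N,T}-V^*v_{N,T}=Z\alpha_N(T),\qquad v_{N,T}=u_{N,T}-Vu_{N,T}-b.$$
Hence $u_{N,T}=f_{N,T}+Z\alpha_N(T)$ there, and the moment equations give the first assertion. Since $v_{N,T}$ vanishes after $T$, we have $(V^*v_{N,T})(T)=0$. This gives the second assertion.

By the Neumann series, $S^{-1}=I+\tilde V$, where $\tilde V=VS^{-1}$ is a Volterra operator with a continuous kernel $\tilde K$. Fix $a\in\mathbb C^N$ and put $z=Za$, $v=Y(T)a$. For $t<T$,
$$v(t)=z(t)+\int_t^T\overline{\tilde K(\sigma,t)}\,z(\sigma)\,d\sigma.$$
Therefore $\pi_NB\pi_N$ is of class $C^1$, $\pi_Ng$ is absolutely continuous, and
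$$\frac d{dT}\langle Ba,a\rangle=|z(T)|^2+2\operatorname{Re}\big[\overline{z(T)}(\tilde Vv)(T)\big],\qquad
\frac d{dT}\langle g,a\rangle=-\overline{z(T)}\,(b+\tilde Vb)(T).$$
Differentiate $\omega_N+\beta^2=\langle(\pi_NB\pi_N)^{-1}\pi_Ng,\pi_Ng\rangle$ and use these formulas with $a=\alpha_N(T)$. The result is
$$\omega_N'(T)=-|z(T)|^2-2\operatorname{Re}\Big[\overline{z(T)}\big(b+\tilde V(v+b)\big)(T)\Big].$$
Since $S^{-1}(v+b)=u_{N,T}$ on $(0,T)$, the last factor is $e_N(T)$. Completing the square gives (5). □

Apply this lemma with $V=0$, $b=f$, $c=m$. It shows that the function
$$\psi_N(T)=\|\chi_TZa_N(T;d)\|^2-\|\chi_Tf\|^2$$
satisfies
$$\psi_N'=-|X_Nd|^2.\tag{6}$$

**LEMMA 5.2** *For all $d=(m,f)$ we have $\|X_Nd\|_2\le C(\|m\|+\|f\|)$. Let $A$ be a Hilbert–Schmidt operator on $\mathcal H$ that is bounded from $\mathcal H$ to $C[0,\overline T]$, and let $\theta:J\to\mathcal H$ be continuous. Then*
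$$\int_J|X_N(T)(0,A\theta(T))|^2dT\le C\|A\|_{HS}^2\max_J\|\theta\|^2.$$
*The constants depend only on $M$ and $P$.*

**Proof.** We have $|\psi_N|\le C(\|m\|+\|f\|)^2$, so integrating (6) gives the first estimate. Let $(\phi_n)$ be an orthonormal basis of $\mathcal H$. By the Cauchy–Schwarz inequality,
$$|X_N(T)(0,A\theta(T))|^2\le\|\theta(T)\|^2\sum_n|X_N(T)(0,A\phi_n)|^2.$$
Integrate and apply the first estimate to each term. □

In particular, $\|x_N\|_2\le C$.

## 6. Estimates for smooth data

Assume (E), and let $d=(m,f)$ satisfy
$$[d]:=\|\Lambda m\|+\|f\|_{H^1}<\infty.$$
In this section $N$ is finite, and we abbreviate $a=a_N(T;d)$, $U=f+\zeta^*a$, $x=U(T)$, $y=U(0)$. The constants do not depend on $d$.

The first lemma uses the principle that invertibility survives a small change of weight (compare Shneiberg, 1974). A similar gain for orthogonal polynomials appears in Denisov (2018), who credits Bernstein and Nazarov.

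**LEMMA 6.1** *There is $s\in(0,1/4]$, independent of $N$, $T$ and $d$, such that*
$$\|\Lambda^sa\|\le C[d],\qquad|x|+|y|\le CN^{1/2-s}[d].$$

**Proof.** The matrix $\Lambda^sG\Lambda^{-s}-G$ has the entries $G_{jk}\big((\lambda_j/\lambda_k)^s-1\big)$. They vanish if $\lambda_j=\lambda_k$. Otherwise let $\lambda_+>\lambda_-$ be these two numbers. Since
$$G_{jk}=\int_0^Te^{(\bar\nu_j+\nu_k)t}dt,\qquad|\bar\nu_j+\nu_k|\ge\lambda_+-\lambda_-,$$
we have $|G_{jk}|\le C/(\lambda_+-\lambda_-)$. For $0<s\le1/4$, convexity in $s$ gives
$$|(\lambda_j/\lambda_k)^s-1|\le4s\big((\lambda_+/\lambda_-)^{1/4}-1\big)\le4s(\lambda_+-\lambda_-)\lambda_+^{-3/4}\lambda_-^{-1/4}.$$
By (1), the entries are bounded by $CsE_{jk}$, where $E_{jk}=\max(j,k)^{-3/4}\min(j,k)^{-1/4}$.

We have $\sum_kE_{jk}k^{-1/2}\le8j^{-1/2}$, so Schur's test yields $\|\Lambda^sG\Lambda^{-s}-G\|\le Cs$. Fix $s$ so small that this is at most $1/(2M^2)$. Then $\|\Lambda^sG^{-1}\Lambda^{-s}\|\le2M^2$.

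Integration by parts gives $|\int_0^Tf\bar z_j\,dt|\le C\|f\|_{H^1}/\lambda_j$. Since $\sum_j\lambda_j^{2s-2}<\infty$, the first estimate follows. The second follows from $\max|f|\le C[d]$ and
$$\sum_{j\le N}|a_j|\le\|\Lambda^sa\|\Big(\sum_{j\le N}\lambda_j^{-2s}\Big)^{1/2}\le CN^{1/2-s}[d].\qquad\square$$

From now on $s$ is this number. The differential identities (10) below are of the kind introduced by Krein (1955) for continuous analogues of orthogonal polynomials; see also Denisov (2006).

**LEMMA 6.2** *Let $\tilde d=(-\bar Dm,f')$. Then*
$$Da=G^{-1}\big(x\zeta(T)-y\zeta(0)\big)+a_N(T;\tilde d),\tag{7}$$
$$\|\Lambda a\|^2\le CN\big(|x|^2+[d]^2\big).\tag{8}$$
*Moreover, $\psi_N'$ is absolutely continuous and*
$$\|\psi_N''\|_1\le CN^{1-s}[d]^2.\tag{9}$$

**Proof.** We have $U'=f'+\zeta^*Da$ and $\zeta'=\bar D\zeta$. Integration by parts gives
$$\int_0^Tf'\zeta\,dt+GDa=\int_0^TU'\zeta\,dt=x\zeta(T)-y\zeta(0)-\bar D\pi_Nm,$$
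which is (7). By the moment equations for $U$,
$$|x|^2-|y|^2=2\operatorname{Re}\int_0^TU'\bar U\,dt=2\operatorname{Re}\Big(\int_0^Tf'\bar U\,dt+\sum_{j\le N}\nu_ja_j\bar m_j\Big).$$
The right-hand side has modulus at most $C[d]^2$. Hence $|y|\le|x|+C[d]$. Since $\|\zeta(t)\|^2\le CN$ and $\|a\|+\|a_N(T;\tilde d)\|\le C[d]$, (7) implies (8).

Let a dot denote $d/dT$, and put
$$q=\zeta(T)^*G^{-1}\zeta(0),\qquad r=\zeta(0)^*G^{-1}\zeta(0).$$
From $\dot G=\zeta(T)\zeta(T)^*$ we get $G\dot a=-x\zeta(T)$. Therefore
$$\dot x=f'(T)+\zeta(T)^*Da-x\,\zeta(T)^*G^{-1}\zeta(T).$$
When (7) is inserted, the terms containing $x$ cancel. Differentiating $r$ as well, we obtain
$$\dot x=X_N\tilde d-qy,\qquad\dot r=-|q|^2.\tag{10}$$
Since $0\le r\le M^2N$, the second identity gives $\|q\|_2\le MN^{1/2}$. By (6) and Lemmas 5.2 and 6.1,
$$\|\psi_N''\|_1\le2\|x\|_2\big(\|X_N\tilde d\|_2+\|q\|_2\|y\|_\infty\big)\le CN^{1-s}[d]^2.\qquad\square$$

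**LEMMA 6.3** *If $N\le N'<\infty$ and $[d_1],[d_2]<\infty$, then*
$$\big\|X_{N'}d_1\,\overline{X_{N'}d_2}-X_Nd_1\,\overline{X_Nd_2}\big\|_1\le CN^{-s/2}[d_1][d_2].$$

**Proof.** By polarization and scaling we may take $d_1=d_2=d$. First let $N'\le2N$, and put $\varphi=\psi_{N'}-\psi_N$. Use (3) for $S=I$, $b=f$, $c=m$, together with (8) and (1). This gives
$$0\le\varphi\le C\lambda_N^{-2}\|\Lambda a_{N'}(\cdot\,;d)\|^2\le CN^{-1}\big(|X_{N'}d|^2+[d]^2\big).$$
By Lemma 5.2, $\|\varphi\|_1\le CN^{-1}[d]^2$. By (9), $\|\varphi''\|_1\le CN^{1-s}[d]^2$.

We use Landau's interpolation inequality for $\varphi\in W^{2,1}(J)$:
$$\|\varphi'\|_1\le C\big(h^{-1}\|\varphi\|_1+h\|\varphi''\|_1\big),\qquad0<h\le|J|.$$
The choice $h=|J|N^{-1+s/2}$ gives $\|\varphi'\|_1\le CN^{-s/2}[d]^2$. By (6), this is the assertion. For general $N'$, add the estimates along $N,2N,4N,\dots,N'$. □

## 7. Convergence of the derivatives of the value functions

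We can now prove the main result. It remains to pass from fixed smooth pairs $d$ to the pairs $(c,f_{N,T})$, which need not be smooth and depend on $N$ and $T$.

**THEOREM 7.1 (CONVERGENCE IN $W^{1,1}$)** *Assume (A), (E) and (V). For all $c\in l^2$ and $b\in\mathcal H$, the function $\omega$ is absolutely continuous on $J$, and*
$$\lim_{N\to\infty}\Big(\max_J|\omega_N-\omega|+\int_J|\omega_N'-\omega'|\,dT\Big)=0.$$
*Moreover, $|x_N|^2$ converges in $L^1(J)$ to a function $\xi\ge0$, and $\omega'=|e_\infty|^2-\xi$.*

**Proof.** Let $(\phi_n)_{n\ge1}$ be the orthonormal basis of $\mathcal H$ obtained by normalizing $\cos((n-1)\pi t/\overline T)$. Let $Q_L$ be the projection onto its first $L$ elements. Since $V$ is a Hilbert–Schmidt operator, the numbers
$$\varepsilon_L=\|c-\pi_Lc\|+\|(I-Q_L)b\|+\|(I-Q_L)V\|_{HS}+\|(I-Q_L)V^*\|_{HS}$$
tend to zero. The constants below do not depend on $L$.

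Put $d(T)=(\pi_Lc,Q_Lf_{\infty,T})$ and $x_N^L(T)=X_N(T)d(T)$. We have
$$\begin{aligned}(c,f_{N,T})-d(T)={}&\big(c-\pi_Lc,(I-Q_L)b\big)\\&+\big(0,(I-Q_L)(Vu_{\infty,T}+V^*v_{\infty,T})\big)\\&+\big(0,V(u_{N,T}-u_{\infty,T})+V^*(v_{N,T}-v_{\infty,T})\big).\end{aligned}$$
Lemma 5.2 and (4) give $\|x_N-x_N^L\|_2\le C(\varepsilon_L+\eta_N^{1/2})$. Both functions are therefore bounded in $L^2(J)$, and
$$\big\||x_N|^2-|x_N^L|^2\big\|_1\le C(\varepsilon_L+\eta_N^{1/2}).$$

Next write $d(T)=\sum_{n=0}^L\theta_n(T)d_n$, where $d_0=(\pi_Lc,0)$, $\theta_0=1$, and
$$d_n=(0,\phi_n),\qquad\theta_n(T)=\langle f_{\infty,T},\phi_n\rangle\qquad(n\ge1).$$
The coefficients are uniformly bounded, and $\sum_n[d_n]\le\|\Lambda\pi_Lc\|+CL^2$. Expand $|x_{N'}^L|^2-|x_N^L|^2$ and apply Lemma 6.3 to each term. For $N\le N'<\infty$ we obtain
$$\big\||x_{N'}|^2-|x_N|^2\big\|_1\le C\Big(\varepsilon_L+\eta_N^{1/2}+N^{-s/2}\big(\|\Lambda\pi_Lc\|+L^2\big)^2\Big).\tag{11}$$
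Choosing first $L$ and then $N$ large shows that $(|x_N|^2)$ is a Cauchy sequence in $L^1(J)$.

By (4), we also have
$$\|e_N-e_\infty\|_\infty\le C\eta_N^{1/2}.\tag{12}$$
Hence (5) shows that $\omega_N'\to|e_\infty|^2-\xi$ in $L^1(J)$. Together with Theorem 4.1, this proves the assertions. □

**REMARK 7.1** Gugat (1999) lists trigonometric equations in real form: $z_{2n-1}=\sin\mu_nt$, $z_{2n}=\cos\mu_nt$. Let $0<\mu_1<\mu_2<\cdots$. For even $N$ these equations are equivalent to those with the exponents $\pm i\mu_n$, so our results apply.

The convergence in $W^{1,1}$ also holds along odd $N$. Let $\vartheta(T)$ be the last component of $\alpha_N(T)$. By (2), $|\vartheta|\le C\eta_{N-1}^{1/2}$. Since $u_{N,T}$ satisfies the first $N-1$ equations,
$$x_N(T)=X_{N-1}(T)\big(c,f_{N,T}+\vartheta(T)z_N\big).$$
Lemma 5.2 and (4) give $\|x_N-x_{N-1}\|_2\le C\eta_{N-1}^{1/2}$. By (5) and (12), $\|\omega_N'-\omega_{N-1}'\|_1\to0$.

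## 8. Orders of convergence

In this section (A), (E), (V) and (R) hold. Then $[(c,f_{N,T})]\le C$. By Lemma 5.1, we may apply Lemma 6.1, (7) and (8) to $\alpha_N(T)$ at each fixed $T$. In particular,
$$\|\Lambda^s\alpha_N\|\le C,\qquad|x_N|\le CN^{1/2},\qquad\|\Lambda\alpha_N\|^2\le CN(1+|x_N|^2).\tag{13}$$
With (3), the last estimate gives
$$\omega_{N'}-\omega_N\le CN\lambda_N^{-2}(1+|x_{N'}|^2)\qquad(N\le N'\le2N).\tag{14}$$

**THEOREM 8.1 (ALGEBRAIC RATE)** *Assume (A), (E), (V) and (R). There are $p>1$ and $\gamma>0$, depending only on $(\nu_j)$ and $J$, such that $\omega\in W^{1,p}(J)$ and*
$$\|\omega-\omega_N\|_{W^{1,p}(J)}\le CN^{-\gamma}.$$
*In particular, this rate holds in the Hölder norm of exponent $1-1/p$.*

**Proof.** By (3) and (13), $\omega_{N'}-\omega_N\le C\lambda_N^{-2s}$ for all finite $N'\ge N$. Hence $\eta_N\le CN^{-2s}$.

Integration by parts gives $|\langle f,\phi_n\rangle|\le C\|f\|_{H^1}/n$. By (R) and duality, $\|V^*\phi_n\|+\|V\phi_n\|\le C/n$. Also $\|c-\pi_Lc\|\le C/L$. It follows that $\varepsilon_L\le CL^{-1/2}$. Take $L=\lceil N^{s/9}\rceil$ in (11) and let $N'\to\infty$. With (12), this yields
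$$\big\||x_N|^2-\xi\big\|_1+\|\omega_N'-\omega'\|_1\le CN^{-s/18}.\tag{15}$$
By (5) and (13), $\|\omega_N'\|_\infty\le CN$. For $p=1+s/36$ we conclude that
$$\|\omega_{2N}'-\omega_N'\|_p^p\le CN^{p-1}N^{-s/18}=CN^{-s/36}.$$
Summation along $N,2N,4N,\dots$ proves the assertion with $\gamma=s/(36p)$. □

Gugat (1999, Lemma 9.1) obtains the larger Hölder exponent $1/2$ for $S=I$, $b=0$, under a decay assumption on the unknown dual solution. Condition (R) involves only the data. We do not claim that our $p$ and $\gamma$ are optimal, but Example 9.3 shows that no single $\gamma$ works for all exponents $(\nu_j)$. At almost every time, however, the error is controlled by the explicit quantity
$$\rho_N=\sum_{j>N/4}\lambda_j^{-2}\le C/N.$$

**THEOREM 8.2 (ORDER OF THE ERROR)** *Assume (A), (E), (V) and (R).*

*(a) There is $\Theta\in L^1(J)$ such that $0\le\omega(T)-\omega_N(T)\le\Theta(T)\rho_N$ for all $N$ and almost all $T$.*

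*(b) If $\lambda_j\asymp j^\tau$ with $\tau\ge1$, then for almost every $T$ with $\omega'(T)<0$,*
$$\omega(T)-\omega_N(T)\asymp N^{1-2\tau}.$$

*(c) For almost every admissible $\beta$ we have $0\le T^*-T_N^*\le C\rho_N$. If $\lambda_j\asymp j^\tau$, then for almost every admissible $\beta$,*
$$T^*-T_N^*\asymp N^{1-2\tau}.$$

*The constants may depend on $T$ in (b) and on $\beta$ in (c).*

**Proof.** (a) By (15), the series $\sum_n\big||x_{2^n}|^2-\xi\big|$ converges in $L^1(J)$. Hence $|x_{2^n}|^2\to\xi$ almost everywhere, and $\Theta_0=1+\sup_n|x_{2^n}|^2$ is integrable. Since $(\lambda_j)$ is nondecreasing,
$$2^n\lambda_{2^n}^{-2}\le2\sum_{2^{n-1}<j\le2^n}\lambda_j^{-2}.$$
Summing (14) along dyadic levels therefore gives
$$\omega-\omega_{2^n}\le C\Theta_0\sum_{j>2^{n-1}}\lambda_j^{-2}.\tag{16}$$
For $2^n\le N<2^{n+1}$ we have $\omega_N\ge\omega_{2^n}$ and $2^{n-1}>N/4$. This proves (a).

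(b) The upper bound follows from (a). For the lower bound, choose $k_0>0$ with $\|\zeta(t)\|^2\ge2k_0N$ for all $N$ and $t\in[0,\overline T]$. The function
$$T\mapsto\zeta(T)^*\zeta(0)=\sum_{j\le N}z_j(T)$$
has squared $L^2$-norm at most $P^2N$. So its modulus exceeds $k_0N$ only on a set of measure at most $C/N$. By the Borel–Cantelli lemma, for almost every $T$ and all large $N=2^n$,
$$\|x\zeta(T)-y\zeta(0)\|^2\ge k_0N(|x|^2+|y|^2)\qquad\text{for all }x,y\in\mathbb C.$$

Fix such a $T$ at which also $|x_{2^n}(T)|^2\to\xi(T)>0$. Since $\xi=|e_\infty|^2-\omega'$, this covers almost every $T$ with $\omega'(T)<0$. By (7) and (13), there are $k_1,k_2>0$ such that
$$k_12^{n/2}\le\|\Lambda\alpha_{2^n}(T)\|\le k_22^{n/2}\qquad\text{for large }n.$$
Choose $l\in\mathbb N$ with $k_12^{l/2}\ge2k_2$. At the point $T$, (2) gives
$$k_22^{n/2}\le\|\Lambda\alpha_{2^{n+l}}\|-\|\Lambda\alpha_{2^n}\|\le\lambda_{2^{n+l}}\|\alpha_{2^{n+l}}-\alpha_{2^n}\|\le C2^{n\tau}(\omega-\omega_{2^n})^{1/2}.$$
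This is the lower bound for large $N=2^n$. Monotonicity extends it to all $N$.

(c) For admissible $\beta$ we have $\omega(T^*)=0$ and $\omega>0$ on $[\underline T,T^*)$. Since $T_N^*\le T_{N+1}^*\le T^*$ and $\omega(T_N^*)\le\eta_N$, it follows that $T_N^*\to T^*$. In particular, $\omega_N(T_N^*)=0$ for large $N$.

By (15), the functions $\Delta_l=\sum_{n\ge l}|\omega_{2^n}'-\omega'|$ are integrable and decrease to zero almost everywhere. Call an interior point $T$ of $J$ *regular* if

- $T$ is a Lebesgue point of $\omega'$ and of every $\Delta_l$;
- $\Delta_l(T)\to0$ and $\Theta_0(T)<\infty$;
- in the case $\lambda_j\asymp j^\tau$, $T$ is outside the exceptional null set of (b).

Almost every point is regular. Let $\mathcal B$ consist of the irregular points and the zeros of $\omega'$. Neither $\mathcal B$ nor $\Phi=\omega+\beta^2$ depends on $\beta$. Since $\Phi$ is absolutely continuous, the measure of $\Phi(\mathcal B)$ is at most $\int_{\mathcal B}|\Phi'|=0$. Because $\Phi(T^*)=\beta^2$, for almost every admissible $\beta$ the point $T^*$ is regular and $\omega'(T^*)<0$.

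Fix such a $\beta$, and let $N=2^n$ be large. With $I_N=[T_N^*,T^*]$ we have
$$\omega(T^*)-\omega_N(T^*)=\omega_N(T_N^*)-\omega_N(T^*)=-\int_{I_N}\omega_N'\,dT.$$
If some $I_N$ is a single point, both errors vanish from that level on. Otherwise, for each $l$,
$$\limsup_{n\to\infty}\frac1{|I_N|}\int_{I_N}|\omega_N'-\omega'|\,dT\le\Delta_l(T^*),$$
so the mean of $\omega_N'$ over $I_N$ tends to $\omega'(T^*)$. In both cases
$$T^*-T_N^*=(1+o(1))\,\frac{\omega(T^*)-\omega_N(T^*)}{|\omega'(T^*)|}\qquad(N=2^n\to\infty).$$
The assertions follow from (16), part (b) and the monotonicity of $T_N^*$. □

For sparse frequencies the estimates for the value functions hold uniformly in $T$.

**THEOREM 8.3 (CONVERGENCE IN $C^1$)** *Assume (A), (E), (V), (R) and $\sum_j1/\lambda_j<\infty$. Then $\omega\in C^1(J)$, and*
$$\max_J|\omega-\omega_N|\le C\rho_N,\qquad\max_J|\omega'-\omega_N'|\le C\sum_{j>N/2}\frac1{\lambda_j}.$$
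*For $\lambda_j\asymp j^2$ these bounds are $CN^{-3}$ and $CN^{-1}$.*

**Proof.** Let $N\le N'\le2N$. By Lemma 5.1, (2) and (14),
$$|e_{N'}-e_N|+|x_{N'}-x_N|\le CN^{1/2}\|\alpha_{N'}-\alpha_N\|\le C\frac N{\lambda_N}(1+|x_{N'}|).\tag{17}$$
With this constant $C$, put $t_n=C2^n/\lambda_{2^n}$. By Cauchy's condensation test, $\sum_nt_n<\infty$. For large $n$,
$$1+|x_{2^{n+1}}|\le(1-t_n)^{-1}(1+|x_{2^n}|).$$
So the functions $x_{2^n}$ are uniformly bounded. Hence $\Theta_0$ is bounded, and (16) gives the first estimate.

Taking for $N'$ a power of two in (17) shows that all $x_N$ are uniformly bounded. By (R), $e_N$ and $x_N$ are continuous, and the $e_N$ are uniformly bounded. Thus (5) and (17) give $\omega_N\in C^1(J)$ and
$$\max_J|\omega_{2N}'-\omega_N'|\le CN/\lambda_N.$$
Summation along $N,2N,4N,\dots$ completes the proof. □

## 9. Examples

In all three examples $S=I$ and $b=0$.

**EXAMPLE 9.1** *Assumption (E) cannot be omitted from Theorem 7.1.* Let $J=[1,2]$ and $c=(1,0,0,\dots)$. Let $(z_j)$ be the Haar basis of $L^2(0,1)$ in its usual order, extended with period one. Then (A) holds.

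For $N=2^n$, the moment equations say that $\int_{I\cup(I+1)}u=|I|$ for every dyadic interval $I\subset[0,1]$ of length $1/N$. Hence
$$\omega_N(1+t)+\beta^2=\sum_I\frac{|I|^2}{|I|+|I\cap(0,t)|},\qquad\omega(1+t)+\beta^2=1-\frac t2.$$
Thus $\omega_N'(1+t)=-(1+\{Nt\})^{-2}$, where the braces denote the fractional part. It follows that $\|\omega_N'-\omega'\|_1=3-2\sqrt2$ for every $N=2^n$.

**EXAMPLE 9.2** *The space $W^{1,1}$ in Theorem 7.1 is optimal.* Let $(\nu_j)$ enumerate $i\mathbb Z$ and let $J=[2\pi,6\pi]$. Let $c$ be the moment sequence of a function $h\in L^2(0,2\pi)$. The equations say that the $2\pi$-periodization of $u$ equals $h$. The optimal control divides $h(t)$ equally among the available points $t+2\pi k$. Hence, for almost every $t\in(0,2\pi)$,
$$\omega'(2\pi+t)=-\tfrac12|h(t)|^2,\qquad\omega'(4\pi+t)=-\tfrac16|h(t)|^2.$$
So every nonpositive integrable function occurs as $\omega'$ on $(2\pi,4\pi)$.

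For $h=1$, condition (R) holds and $\omega$ has a corner at $4\pi$. The summability assumption in Theorem 8.3 therefore cannot be omitted.

**EXAMPLE 9.3** *There is no universal exponent in Theorem 8.1.* Let $0<\epsilon<1/4$ and $J=[2\pi,4\pi]$, and take the exponents $0$ and $\pm i(n-\epsilon)$, $n\ge1$. Kadec's theorem (see Young, 1980) states that $(e^{i\mu_nt})_{n\in\mathbb Z}$ is a Riesz basis on intervals of length $2\pi$ if the $\mu_n$ are real and $\sup|\mu_n-n|<1/4$. Hence (A) holds.

For $h(t)=(2\sin(t/2))^{-2\epsilon}$, Cauchy's beta integral gives
$$\int_0^{2\pi}h(t)e^{-i\mu t}dt=\frac{2\pi e^{-i\pi\mu}\,\Gamma(1-2\epsilon)}{\Gamma(1-\epsilon+\mu)\,\Gamma(1-\epsilon-\mu)}.$$
The moment sequence $c$ of $h$ thus has only one nonzero entry. So (R) holds, and $u_{\infty,2\pi}=h$ by completeness.

Suppose that $\omega(2\pi)-\omega_N(2\pi)\le CN^{-\gamma}$ with $0<\gamma<1$. By (2),
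$$\sup|u_{2N,2\pi}-u_{N,2\pi}|\le(2N)^{1/2}\|\alpha_{2N}(2\pi)-\alpha_N(2\pi)\|\le CN^{(1-\gamma)/2}.$$
Summation gives $\sup|u_{N,2\pi}|\le CN^{(1-\gamma)/2}$ for $N=2^n$. Consequently,
$$N^{4\epsilon-1}\asymp\int_0^{1/N}h^2dt\le2\|h-u_{N,2\pi}\|^2+\frac2N\sup|u_{N,2\pi}|^2\le CN^{-\gamma}.$$
Hence $\gamma\le1-4\epsilon$, and this bound tends to zero as $\epsilon\to1/4$.
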